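# THE WORST-CASE GAP OF THE HYPERGRAPH RELAXATION FOR GRAPH $K_n$-COLORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K_n$-Coloring asks for a proper coloring of a graph that uses as few distinct sets of colors ("flags") as possible on a given family of $n$-cliques. Meurdesoif and Rottembourg bound the optimum from below by the chromatic number $k$ of a hypergraph. We ask how large the optimum can be for a given $k$. The answer is exactly $k^2$ for $n=2$ and $(3/2+o(1))k^3$ for $n=3$. For every fixed $n\ge2$, it is asymptotic to the least size of a shifted $n$-uniform family with $k$ disjoint members, and a simple priority rule achieves this bound. From the recently announced hardness of coloring 3-colorable graphs with a constant number of colors, we also deduce that, for fixed $n\ge 2$ and $k\ge k_0(n)$, it is NP-hard to tell instances with no gap from instances with the largest possible gap, even when an optimal solution of the relaxation is supplied.

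**Résumé.** Nous étudions l'écart entre la $K_n$-coloration et sa relaxation par coloration d'hypergraphe. Lorsque la relaxation vaut $k$, l'optimum vaut au pire $k^2$ pour $n=2$ et $(3/2+o(1))k^3$ pour $n=3$. Pour tout $n\geq 2$ fixé, une règle de priorité est asymptotiquement optimale dans le pire cas.

**Keywords:** Frequency assignment, graph coloring, hypergraph coloring, relaxation gap, shifted families.

## 1. Introduction

In a frequency-hopping deployment, radio networks that do not interfere may share a set of frequencies. Grouping them simplifies the final assignment, whose cost depends on how many different triples of groups occur on vehicles with three radio sets. This led Meurdesoif and Rottembourg [11] to the $K_n$-Coloring problem.

An instance $I=(G,T)$ consists of a graph $G$ and a set $T$ of $n$-cliques of $G$. The graph may have edges outside these cliques. In a proper coloring of $G$, the *flag* of a clique is its set of colors. We denote by $\varphi(I)$ the least possible number of distinct flags on $T$. Throughout, $n\ge2$ is fixed, and constants in $O(\cdot)$ may depend on $n$.

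The lower bound of [11, Prop. 8] uses a hypergraph $H$ with vertex set $T$. A set of cliques is a hyperedge when its vertices induce a subgraph of $G$ that is not $n$-colorable. Cliques with the same flag induce an $n$-colorable subgraph, so $\chi(H)\le\varphi(I)$. In [11], $\chi(H)$ is then relaxed to a semidefinite program, and the resulting bound equals the optimum on both reported benchmarks. How much can be lost in passing from $I$ to $H$? In other words, what is
$$\Phi_n(k)=\max\{\varphi(I):\chi(H)\le k\}\,?$$

We know of no earlier work on this question. For $n=2$ and $T=E(G)$, the number $\chi(H)$ is the least number of induced bipartite subgraphs covering the edges, one of the covering numbers considered by Goetze and Zang [9]. They compare such numbers with non-induced covers, and recall the folklore bound $\binom{\chi(G)}2$, which is a case of $\chi(H)\le\varphi(I)$. We are concerned with the converse inequality.

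Giving each color class of $H$ its own $n$ colors shows that $\Phi_n(k)\le\binom{nk}{n}$. The answer is smaller by a constant factor, and comes from extremal set theory. A family of sets of positive integers is *shifted* if it is closed under replacing an element of a member by a smaller integer outside that member (see [8]). Let $s_n(k)$ be the least size of a shifted family of $n$-subsets of $\{1,\dots,nk\}$ with $k$ disjoint members. We prove that
$$\Phi_n(k)=(1-o(1))\,s_n(k),\qquad \Phi_2(k)=k^2,\qquad \Phi_3(k)=\left(\tfrac32+o(1)\right)k^3 .$$

Section 2 exhibits a worst instance for each $k$ and derives the hardness result. Section 3 gives a primalization procedure, which turns a solution of the relaxation into a coloring with at most $s_n(k)$ flags. Section 4 shows that its guarantee is asymptotically optimal. Section 5 evaluates the gap for $n=2$ and $n=3$. Only the hardness statements depend on an outside theorem.

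## 2. Complexity and approximability results

### 2.1. A universal instance

Let $P_1,\dots,P_k$ be disjoint $n$-sets, called *parts*. The elements of their union $\Omega$ are called *slots*.

A *certified $k$-coloring* of $H$ is a partition $T=T_1\cup\dots\cup T_k$ together with proper colorings $c_i:V_i\to P_i$ of the graphs $G[V_i]$, where $V_i$ is the union of the cliques in $T_i$. Empty classes are allowed. Such a coloring exists if and only if $\chi(H)\le k$.

We define an instance $U_k$ as follows:

- its vertices are the nonempty subsets of $\Omega$ that meet each part at most once;
- two vertices are adjacent when they are disjoint;
- its prescribed cliques are the sets of $n$ pairwise disjoint vertices that all meet a common part.

Kneser graphs and hypergraphs on partial transversals of a fixed size appear, for example, in [2].

**Proposition 1.** *The hypergraph of $U_k$ has chromatic number $k$, and $\Phi_n(k)=\varphi(U_k)$. If $k\ge2$, then $\Phi_n(k)>k$.*

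*Proof.* Assign each prescribed clique to the first part met by all its vertices. The vertices meeting $P_i$ are properly colored by their slot in $P_i$, so this is a certified $k$-coloring. The singletons of each part form a prescribed clique, and any two of these $k$ cliques induce $K_{2n}$. The chromatic number is therefore $k$.

Given any instance with a certified $k$-coloring, put
$$x(v)=\{c_i(v): v\in V_i\}. \tag{1}$$
Vertices in no clique of $T$ can receive private colors. On the other vertices, $v\mapsto x(v)$ maps edges to edges of $U_k$ and prescribed cliques to prescribed cliques. A coloring of $U_k$ thus pulls back without new flags, and $\varphi(I)\le\varphi(U_k)$.

Finally, the $k$ cliques of singletons have disjoint flags. Let $a,b$ lie in different parts. The vertex $\{a,b\}$ can replace either $\{a\}$ or $\{b\}$ in its clique of singletons. If there were only $k$ flags, it would have the colors of both. □

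The semidefinite bound of [11, Sect. 5.2] also equals $k$ on $U_k$. It is at most $\chi(H)$, and the $k$ pairwise incompatible cliques force it to be at least $k$. On these instances, the whole gap is due to the passage to $H$.

### 2.2. Hardness of detecting the gap

We use the following result from a recent preprint of Fei, Minzer and Wang [6, Cor. 1.7]; see also [12].

> **(FMW)** For every fixed $K\ge3$, it is NP-hard to distinguish 3-colorable graphs from graphs that are not $K$-colorable.

Put $\ell=\lceil\log_2n\rceil$ and $k_0(n)=\binom{3^\ell}{n}$, so that $k_0(2)=3$ and $k_0(3)=84$. The next proof combines two standard ideas. One is the vertex-Ramsey property of lexicographic powers. The other is to read a coloring of a product as a coloring of one factor by functions, as El-Zahar and Sauer do in [4].

**Theorem 1.** *Fix $n\ge2$ and $k\ge k_0(n)$. Consider instances with $\chi(H)=k$, supplied with a certified $k$-coloring. By (FMW), it is NP-hard to distinguish $\varphi(I)=k$ from $\varphi(I)=\Phi_n(k)$.*

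*Proof.* Apply (FMW) with $K=(n\Phi_n(k))^{|V(U_k)|}$. Let $\Gamma$ be the input graph, without isolated vertices.

Let $J$ have vertex set $V(\Gamma)^\ell$, two tuples being adjacent when their first differing entries are adjacent in $\Gamma$. Every vertex of $J$ lies in a clique of size $2^\ell\ge n$. If $\Gamma$ is 3-colorable, then $J$ is $3^\ell$-colorable.

If $\chi(\Gamma)>K$, every assignment of $K$ colors to $V(J)$ has a monochromatic clique of size $2^\ell$. Indeed, by induction on $\ell$, the tuples with any given first entry $u$ contain a monochromatic clique of size $2^{\ell-1}$. Give its color to $u$. Two adjacent vertices of $\Gamma$ get the same color, and we unite their cliques.

The instance $I$ is the disjoint union of two instances.

- $I_0$ is a complete graph of constant size with $k$ distinct prescribed cliques. They include all $n$-subsets of a set $Q$ of $3^\ell$ vertices.
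- $I_1$ has vertex set $V(U_k)\times V(J)$, with adjacency required in both coordinates. Its prescribed cliques are the $n$-cliques whose first coordinates form a prescribed clique of $U_k$.

Pull the certified $k$-coloring of $U_k$ back to $I_1$, and add one clique of $I_0$ to each class. This gives a certified $k$-coloring for $I$. The cliques of $I_0$ are pairwise incompatible, so $\chi(H)=k$ and $k\le\varphi(I)\le\Phi_n(k)$.

If $\Gamma$ is 3-colorable, color each vertex of $I_0$ by itself, and color $I_1$ through a proper coloring $J\to Q$. This uses $k$ flags.

If $\chi(\Gamma)>K$, take an optimal coloring $\lambda$ of $I$. Every vertex of $I_1$ lies in a prescribed clique, so $\lambda$ uses at most $n\Phi_n(k)$ colors on $I_1$. There are thus at most $K$ different functions $\lambda(\cdot,v)$, and one function $\lambda_0$ is shared by all vertices $v$ of some $n$-clique of $J$. Then $\lambda_0$ is a proper coloring of $U_k$, and each of its flags is a flag of $\lambda$. Hence $\varphi(I)\ge\Phi_n(k)$. □

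**Corollary 1.** *In the setting of Theorem 1, given (FMW) and $P\ne NP$, the best polynomial-time approximation ratio is exactly $\Phi_n(k)/k$.*

*Proof.* Pulling back a fixed optimal coloring of $U_k$ by (1) achieves this ratio. A smaller ratio would separate the two cases of Theorem 1. □

## 3. Priority primalization procedure

Choose a linear order on $\Omega$, and *give each vertex $v$ the first slot of $x(v)$ as its color*. Vertices with $x(v)=\emptyset$ receive private colors. This is the familiar least-element coloring of Kneser graphs. It is proper because adjacent vertices have disjoint sets.

An $n$-set $F$ of slots is *dominated* by a part $P$ if there is a bijection $f:F\to P$ with $a\le f(a)$ for all $a\in F$. This is the order of Gale [7]. Let $\mathcal D$ be the family of sets dominated by at least one part. It is the smallest shifted family containing all the parts, so $s_n(k)$ is the minimum of $|\mathcal D|$ over all orders.

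**Proposition 2.** *Every flag produced by the procedure belongs to $\mathcal D$. Hence $\Phi_n(k)\le s_n(k)$. Moreover, with $s_n(0)=0$,*
$$s_n(k)\le s_n(k-1)+\binom{nk-1}{n-1}. \tag{2}$$
*In particular, $s_2(k)\le k^2$ and $s_3(k)\le(3k^3-k)/2$.*

*Proof.* The map $c_i$ sends a clique of $T_i$ bijectively onto $P_i$, and the color of each of its vertices $v$ is at most $c_i(v)$. So its flag is dominated by $P_i$.

For (2), take an optimal order for $k-1$ parts. Put one slot of the new part first and its other slots last. Every newly dominated set contains the first slot. Summing (2) gives the two explicit bounds. □

**Proposition 3.** *The limit $\sigma_n=\lim_{k\to\infty}s_n(k)/k^n$ exists, and*
$$1\le\sigma_n\le\frac{n^n}{n!}\min_{1\le p<n}\left(\frac pn\right)^p .$$

*Proof.* Call an $n$-set *transversal* if it meets $n$ different parts. Let $r(k)$ be the least number of transversal members of $\mathcal D$ over all orders. Then $s_n(k)=r(k)+O(k^{n-1})$. Deleting each part in turn gives $(k-n)r(k)\ge k\,r(k-1)$ for $k>n$. Thus $r(k)/\binom kn$ is nondecreasing. It is at most $n^n$, so the limit exists.

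For the lower bound, it suffices to show $r(n)\ge n!$. We use a moving-knife selection in the manner of [3]. For $i=1,\dots,n$, let $C_i$ be the part, among those not yet selected, whose $i$-th slot comes first. Choose one of the first $i$ slots of each $C_i$. This slot is at most the $i$-th slot of $C_n$, so all $n!$ resulting sets are dominated by $C_n$.

For the upper bound, call $p$ slots of each part early and the others late. List the early slots of $P_1,\dots,P_k$, then the late slots of $P_k,\dots,P_1$. A transversal set dominated by $P_j$ has at least $p$ early slots in parts of index at most $j$, and all its late slots lie in parts of index at least $j$. Its slots in its $p$ lowest-indexed parts are therefore early. Hence $r(k)\le p^pn^{n-p}\binom kn$. □

Taking $p$ close to $n/e$ shows that the leading constant $n^n/n!$ of the bound $\binom{nk}{n}$ is too large by a factor exponential in $n$.

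## 4. Asymptotic optimality of the procedure

An arbitrary coloring of $U_k$ may use many more than $nk$ colors and need not follow any order. We show that an optimal one nevertheless determines an approximate priority order. Recovering an order from choices made in sets is a classical idea in choice theory [1]. Here no consistency of the choices is assumed.

Let $k$ be large, let $\lambda$ be an optimal coloring of $U_k$, and put
$$\varepsilon=k^{-1/(n+6)},\qquad t=\lceil\varepsilon k\rceil,\qquad R=\lceil n\varepsilon^{-1}\ln k\rceil+1 .$$
Note that $R=o(t)$, and that each color class is a family of pairwise intersecting sets.

### 4.1. Bounding the number of colors

**Lemma 1.** *One can delete fewer than $2t$ parts so that the following holds. If $\Omega'$ is the set of remaining slots, and $V'$ the set of vertices $x\subseteq\Omega'$ with $|x|\le R$, then $\lambda$ uses $O(k\varepsilon^{1-n})$ colors on $V'$.*

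*Proof.* Call a slot *poor* if the two-element vertices containing it receive fewer than $t$ colors. Suppose that $m$ parts contain a poor slot, and choose one poor slot in each. All $\binom m2$ pairs of chosen slots are vertices. Those of any one color form a star or a triangle, so they cover at least as many slots as there are pairs. Counting incidences between slots and colors gives $\binom m2\le m(t-1)$. Thus $m<2t$, and we delete these parts.

Let $x\in V'$. Take $a_1\in x$, with part $\{a_1,\dots,a_n\}$. For $j=2,\dots,n$ in turn, choose a vertex $\{a_j,b_j\}$ of $U_k$ disjoint from $x$ and from those already chosen. Among $t$ two-element vertices containing $a_j$ and having distinct colors, at most $R+n\le t/2$ are excluded. Every outcome forms a prescribed clique with $x$. So the color $\lambda(x)$ belongs to at least $(t/2)^{n-1}/(n-1)!$ flags.

There are at most $\binom{nk}n$ flags, each with $n$ colors. The number of colors on $V'$ is therefore at most $(nk)^n/(t/2)^{n-1}$. □

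We now restrict $\lambda$ to $V'$, keep only the prescribed cliques inside $V'$, and *normalize* the coloring as follows. The color of the singleton $\{a\}$ is named $a$. Every vertex of this color contains $a$. Whenever all vertices of some other color contain $a$, we merge that color into $a$. This keeps the coloring proper and increases neither the number of colors nor the number of flags.

In the end, each color is either a slot or an *extra* color, whose vertices have no common slot. For the rest of this section, "flag" refers to the normalized coloring, which has at most $\Phi_n(k)$ flags.

The next step is the usual argument for intersecting families without a common element (compare [5, 10]).

**Lemma 2.** *One can mark $M=O(R^2k\varepsilon^{1-n})$ pairs of slots so that every vertex of $V'$ with an extra color contains a marked pair.*

*Proof.* For each extra color, fix a vertex $x_0$ of that color. For each $a\in x_0$, fix a vertex $x_a$ of that color avoiding $a$, and mark the pairs $\{a,b\}$ with $b\in x_a$. This marks at most $R^2$ pairs. Any vertex of the color meets $x_0$ in some slot $a$, and also meets $x_a$. □

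### 4.2. Extracting an order

Let $a,b\in\Omega'$ lie in different parts. We say that $a$ *beats* $b$ if, for every $W\subseteq\Omega'\setminus\{a,b\}$ with $|W|\le nR$, some vertex of $V'$ has color $a$, contains $b$ and avoids $W$. Otherwise we say that $a$ *misses* $b$, and we fix a set $W(a,b)$ for which the condition fails.

**Lemma 3.** *Let $\{b_1,\dots,b_n\}\subseteq\Omega'$ be a part, and let $a_1,\dots,a_n\in\Omega'$ be distinct slots outside it. If $a_j$ beats $b_j$ for every $j$, then $\{a_1,\dots,a_n\}$ is a flag.*

*Proof.* Choose in turn a vertex $x_j$ of color $a_j$ that contains $b_j$ and avoids
$$x_1\cup\dots\cup x_{j-1}\cup\{a_i,b_i:i>j\}.$$
This set has at most $nR$ elements, and by the previous choices it contains neither $a_j$ nor $b_j$. The vertices $x_1,\dots,x_n$ form a prescribed clique. □

**Lemma 4.** *There is a linear order on $\Omega'$ in which each slot misses at most $t$ later slots.*

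*Proof.* It suffices to show that every nonempty $S\subseteq\Omega'$ contains a slot that misses at most $t$ slots of $S$. We then place that slot first and continue with the rest.

Suppose that $S$ has no such slot, so that $|S|>t$. Draw $u_1,\dots,u_R$ independently and uniformly from $S$, and consider three events.

1. Two draws lie in the same part or form a marked pair. The probability is at most $R^2(n/t+2M/t^2)$.
2. Some $u_i$ misses none of the other draws. The probability is at most $R(1-t/(nk))^{R-1}\le R/k$.
3. For some distinct $i,j,h$, the slot $u_i$ misses $u_j$ and $u_h\in W(u_i,u_j)$. The probability is at most $R^3\cdot nR/t$.

The sum of these bounds is $O(R^4\varepsilon^{-n-1}/k)=O(\varepsilon\ln^4k)=o(1)$. Fix an outcome in which none of the events occurs.

By the failure of event 1, the set $x=\{u_1,\dots,u_R\}$ belongs to $V'$ and contains no marked pair. Its color is therefore one of its slots, say $u_i$. By the failure of event 2, $u_i$ misses some $u_j$. By the failure of event 3, $x$ avoids $W(u_i,u_j)$. This contradicts the choice of $W(u_i,u_j)$. □

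**Theorem 2.** *For fixed $n\ge2$ and $\delta=1/((n+1)(n+6))$,*
$$s_n(k)-O(k^{n-\delta})\le\Phi_n(k)\le s_n(k).$$
*In particular, $\Phi_n(k)=(\sigma_n+o(1))k^n$.*

*Proof.* Only the lower bound remains. Identify $\Omega'$ with $\{1,\dots,|\Omega'|\}$ using the order of Lemma 4, and put $m=n(t+1)$.

*Every $n$-set $F\subseteq\Omega'$ dominated by more than $m$ parts is a flag.* Indeed, at most $n$ parts meet $F$, and at most $nt$ parts contain a slot missed by an earlier slot of $F$. Lemma 3 applies to any other dominating part.

Put $q=\lceil k^\delta\rceil$ and $L=\lceil nk/q\rceil$. The *type* of a part $\{b_1<\dots<b_n\}$ is $(\lceil b_1/L\rceil,\dots,\lceil b_n/L\rceil)$. There are at most $q^n$ types. Call a part *common* if more than $m$ parts have its type. Since $\varepsilon q^{n+1}=O(1)$, the number $k'$ of common parts satisfies
$$k'\ge k-2t-mq^n=k-O(k/q).$$

The common parts dominate at least $s_n(k')$ sets. By (2), this is at least $s_n(k)-O(k^n/q)$. At most $L(nk)^{n-1}=O(k^n/q)$ of these sets meet $\{1,\dots,L\}$.

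Let $F$ be one of the others, dominated by a common part $P$. The translate $\{a-L:a\in F\}$ is dominated by every part of the same type as $P$, so it is a flag. Translation is injective, and the bound follows. □

## 5. The cases $n=2$ and $n=3$

### 5.1. Edges

**Theorem 3.** *$\Phi_2(k)=s_2(k)=k^2$ for every $k\ge1$.*

*Proof.* By Proposition 2, it suffices to find $k^2$ flags in any coloring of $U_k$. Restrict it to the vertices of size at most two, and normalize as in Section 4.1. Write $\bar a$ for the other slot in the part of $a$. The singletons give the $k$ flags $\{a,\bar a\}$.

There are $2k(k-1)$ two-element vertices. If $\{a,b\}$ has color $a$, its clique with $\{\bar b\}$ gives the flag $\{a,\bar b\}$, which meets two parts. A flag $\{a,c\}$ arises in this way from at most two vertices, namely $\{a,\bar c\}$ and $\{c,\bar a\}$.

The class of an extra color $\gamma$ is a triangle $\{a,b\},\{b,c\},\{a,c\}$. These three vertices give the three further flags $\{\gamma,\bar a\},\{\gamma,\bar b\},\{\gamma,\bar c\}$.

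In total there are at least $k+k(k-1)=k^2$ flags. □

### 5.2. Triangles

Let $n=3$, the case of the application, and fix an order on $\Omega$. The slots of a part $A$ are written $a_1<a_2<a_3$, and likewise for other letters. We write $abc$ for $\{a,b,c\}$. For distinct parts $A,B,C$, let $\tau(A,B,C)$ be the number of members of $\mathcal D$ with one slot in each.

Since $9\binom k3\sim\frac32k^3$, we would like to have $\tau\ge9$ always. There is one obstruction. Three parts are *exceptional* if they can be named $X,Y,Z$ so that
$$x_1<z_1<z_2<y_1<y_2<y_3<x_2<x_3<z_3. \tag{3}$$

**Lemma 5.** *Any three parts have $\tau\ge6$. If they are not exceptional, then $\tau\ge9$.*

*Proof.* Let $X$ contain the first of the nine slots, and name the others so that $y_3<z_3$. The six triples $x_1yz$ with $y\in Y$ and $z\in\{z_1,z_2\}$ are dominated by $Z$. We look for three more.

If $x_2>y_3$ and $x_3>z_3$, then $X$ dominates the three triples $x_1yz_3$. So assume that $x_2<y_3$ or $x_3<z_3$. In both cases $x_2<z_3$.

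Suppose that $y_1<z_2$. Then $Z$ dominates $x_1y_1z_3$ and $x_2y_1z_1$. A third triple is:

- $x_3y_1z_1$, dominated by $Z$, if $x_3<z_3$;
- $x_1y_2z_3$, dominated by $Z$, if $y_2<z_2$;
- $x_2y_1z_2$, dominated by $Y$, otherwise, since then $x_2<y_3$ and $z_2<y_2$.

Suppose that $z_2<y_1$. If $x_2<y_3$, then $Y$ dominates $x_2y_1z_1$, $x_2y_1z_2$ and $x_2y_2z_1$. Otherwise $y_3<x_2$ and $x_3<z_3$, which is (3). □

To compensate for exceptional triples, we examine the two ends of the order together.

**Lemma 6.** *For $k\ge2$, some part meets at least $9\binom{k-2}2-(k-2)$ members of $\mathcal D$.*

*Proof.* Let $A$ contain the first slot of $\Omega$ and $Z$ the last. If $A=Z$, this part lies in no exceptional triple, and Lemma 5 suffices. Assume $A\ne Z$. For each pair $\{B,C\}$ of other parts, put
$$w(B,C)=\tau(A,B,C)+\tau(Z,B,C)-18 .$$
It is enough to prove that $\sum w(B,C)\ge-2(k-2)$.

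We define two disjoint sets of parts other than $A$ and $Z$:

- $\mathcal X$ consists of the parts $X$ with $x_1<z_1$ and $z_2<x_2$;
- $\mathcal Y$ consists of the parts $Y$ with $z_2<y_1$ that do **not** satisfy $y_2<a_2<a_3<y_3$.

*Step 1: $w\ge-3$ on pairs with one part in $\mathcal X$ and one in $\mathcal Y$, and $w\ge0$ on all other pairs.*

If neither $\{A,B,C\}$ nor $\{Z,B,C\}$ is exceptional, then $w\ge0$ by Lemma 5.

Suppose that $\{A,B,C\}$ is exceptional. Since $a_1$ is first, we may write
$$a_1<b_1<b_2<c_1<c_2<c_3<a_2<a_3<b_3. \tag{4}$$
Besides the six triples of Lemma 5, $\mathcal D$ contains $a_1b_3c$ for each $c\in C$ with $c<z_2$, because $Z$ dominates it. There are three cases.

- If $c_3<z_2$, then $\tau(A,B,C)\ge9$. Neither $B$ nor $C$ lies entirely after $z_2$, so $\{Z,B,C\}$ is not exceptional and $\tau(Z,B,C)\ge9$.
- If $c_1<z_2<c_3$, then $\tau(A,B,C)\ge7$. The part $Z$ dominates $z_1b_3c_1$ and the six triples $z_1b_ic_j$ with $i\le2$. The part $C$ dominates the four triples $z_2b_ic_j$ with $i,j\le2$. So $\tau(Z,B,C)\ge11$.
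- If $z_2<c_1$, then $C$ dominates the twelve triples $z_hb_ic_j$ with $h,i\le2$.

In each case $w\ge0$.

Suppose that $\{Z,B,C\}$ is exceptional. Since $z_3$ is last, we can rename $B,C$ as $X,Y$ so that (3) holds. Then $X\in\mathcal X$. The relative order of $X$ and $Y$ differs from that of $B$ and $C$ in (4), so $\{A,X,Y\}$ is not exceptional and $w\ge-3$.

If moreover $Y\notin\mathcal Y$, then $a_3<y_3<x_2$. In this case $X$ dominates the nine triples $a_1x_iy_j$ and the six triples $a_hx_1y_j$ with $h\ge2$. Hence $w\ge15+6-18>0$.

*Step 2: $w(B,C)\ge3$ for $B,C\in\mathcal Y$.*

The definition of $\mathcal Y$ excludes (4), so $\tau(A,B,C)\ge9$. Name the parts so that $b_3<c_3$. Then $C$ dominates the twelve triples $z_hb_ic_j$ with $h,j\le2$.

*Step 3: $w(B,C)\ge3+\eta(B)\eta(C)$ for $B,C\in\mathcal X$, where*
$$\eta(X)=\begin{cases}-1&\text{if }x_3<a_2,\\ 0&\text{if }a_2<x_3<a_3,\\ 1&\text{if }a_3<x_3.\end{cases}$$

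The part $Z$ dominates the three triples $z_hb_1c_1$. It also dominates the eight triples $z_hb_1c_j$ and $z_hb_jc_1$ with $h\le2$ and $j\ge2$. So $\tau(Z,B,C)\ge11$, and it remains to show that $\tau(A,B,C)\ge10+\eta(B)\eta(C)$.

Name the parts so that $c_3<b_3$, whence $\eta(C)\le\eta(B)$. The part $Z$ dominates the three triples $a_hb_1c_1$ and the four triples $a_1b_1c_j$, $a_1b_jc_1$ with $j\ge2$. The part $B$ dominates $a_1b_2c_2$ and $a_1b_2c_3$. These nine triples suffice when $\eta(C)=-1$ and $\eta(B)=1$.

If $\eta(C)=-1$ and $\eta(B)\le0$, then $A$ also dominates $a_1b_3c_2$ and $a_1b_3c_3$.

If $\eta(C)\ge0$, there are $1+\eta(C)$ indices $h\ge2$ with $a_h<c_3$. Each gives a further triple: $a_hb_1c_2$, dominated by $C$, if $b_1<c_1$, and $a_hb_2c_1$, dominated by $B$, otherwise. This completes Step 3.

*Summation.* Put $\alpha=|\mathcal X|$ and $\beta=|\mathcal Y|$. The sum of $\eta(B)\eta(C)$ over pairs in $\mathcal X$ equals $\frac12\big((\sum\eta)^2-\sum\eta^2\big)\ge-\alpha/2$. Therefore
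$$\sum w\ \ge\ 3\binom\alpha2+3\binom\beta2-3\alpha\beta-\frac\alpha2\ =\ \frac32(\alpha-\beta)^2-2\alpha-\frac32\beta\ \ge\ -2(k-2).\qquad\square$$

**Theorem 4.** *For every $k\ge1$,*
$$9\binom{k-1}3-\binom{k-1}2\le s_3(k)\le\frac{3k^3-k}2 .$$
*Consequently, $\Phi_3(k)=(3/2+o(1))k^3$.*

*Proof.* For $k\ge2$, take an optimal order and delete the part given by Lemma 6. The remaining parts dominate at least $s_3(k-1)$ triples of remaining slots. Hence
$$s_3(k)\ge s_3(k-1)+9\binom{k-2}2-(k-2).$$
Summing gives the lower bound. Proposition 2 and Theorem 2 give the rest. □

## Concluding remarks

Every instance of $K_3$-Coloring satisfies
$$\chi(H)\le\varphi(I)\le\tfrac12\big(3\chi(H)^3-\chi(H)\big),$$
and the constant $3/2$ cannot be lowered. Given a certified optimal coloring of $H$, the priority procedure meets this upper bound with the explicit order of Proposition 2. Under the assumptions of Corollary 1, the best approximation ratio from such a coloring is exactly $k$ for $n=2$ and $k\ge3$, and $(3/2+o(1))k^2$ for $n=3$.

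Two questions remain open. We have proved $\Phi_n(k)=s_n(k)$ for all $k$ only when $n=2$, and we do not know whether equality always holds. For $n\ge4$, Theorem 2 identifies the leading constant as $\sigma_n$, but Proposition 3 only bounds it. The first open case is $1\le\sigma_4\le8/3$.
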